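# The Price of the Norm in Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bounds of the selective samplers BBQ and DGS-Mod grow, respectively, polynomially and exponentially with the norm of the Bayes classifier. We determine how much of this growth is necessary. For every universal kernel on a compact domain, we prove a regret lower bound for samplers that query at most $T^\kappa$ of the first $T$ labels. The bound is an explicit function of the norm, the margin, and the sizes of the well-conditioned Gram matrices of the kernel. On instance sequences fixed in advance, one polynomial-time algorithm, whose only parameter is $\kappa$, matches the bound in expectation, up to logarithmic factors in the regret and in the norm. For Matérn kernels this yields the exact exponent of the norm, which has a phase transition in $\kappa$. We also show that, under the dimension-free and time-uniform query bound of DGS-Mod, the best possible norm term is $\exp(\Theta(\|u\|))$.

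## 1. Introduction

A selective sampler classifies a stream of instances and sees only the labels it asks for. When the expected label is a function $u$ in a reproducing kernel Hilbert space (RKHS), the norm of $u$ measures how different the labels of two similar instances can be. A sampler that rations its queries needs time to notice such differences, and it accumulates regret in the meantime. With a universal kernel the norm carries all the complexity of the target, so it is important to know how large this regret must be.

Orabona & Cesa-Bianchi (2011) made the dependence on $\|u\|$ explicit for two samplers based on regularized least squares (RLS), neither of which is told the norm. Let $\varepsilon$ be the margin and $\ln|A|$ the regularized log-determinant of the queried instances. The first sampler, BBQ (Cesa-Bianchi et al., 2009), makes at most $T^\kappa\ln|A|$ queries, and their regret bound for it contains the term $(\|u\|^2/\varepsilon^2)^{1/\kappa}$. The second, DGS-Mod, is their variant of the algorithm of Dekel et al. (2010). On targets of small norm and large margin its query bound is polynomial in $\ln|A|$ and $\ln T$, but its regret bound contains a term exponential in $\|u\|^2$.

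In this work we ask how far these two terms can be reduced. Our results are the following.

1. Let $s(v)$ be the largest number of instances whose Gram matrix has no eigenvalue below $1/v$, and let
$$F(W)=\sup_{1\le v\le W}\ s(v)^{1/\kappa-1}\,\min\Big\{s(v),\frac Wv\Big\}. \tag{1}$$
For every universal kernel on a compact domain, any sampler with query budget $T^\kappa$ has regret $\Omega\big(\varepsilon^{1-2/\kappa}F(U^2/(64\varepsilon^2))\big)$ on some problem with margin $\varepsilon$ and norm at most $U$. Here $\varepsilon\le1/6$, and $U/\varepsilon$ must exceed a constant that depends on the kernel.

2. A cascade of RLS estimators attains this bound on instance sequences fixed in advance, up to logarithmic factors in front of $F$ and in its argument. It does not know $U$, $\varepsilon$, $T$ or the function $s$. Thus (1) describes the minimax regret of each kernel separately.

3. For Matérn kernels we obtain the exact exponents of $U$ and $\varepsilon$. For example, take the kernel $e^{-|z-z'|}$ on $[0,1]$ and a budget of $\sqrt T$ labels. Up to logarithmic factors the minimax regret is $U^2/\varepsilon^5$, whereas the analysis of BBQ gives $U^8/\varepsilon^8$.

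4. Every sampler that satisfies the query bound of DGS-Mod with parameter $\alpha$, in all dimensions and uniformly over time, has worst-case regret $\exp(\Omega(\|u\|/\sqrt\alpha))$ at constant margin as $\|u\|$ grows. DGS-Mod itself attains this order. So the square in its exponent can be removed, but the exponential cannot.

The closest earlier lower bound is that of Sekhari et al. (2023), which follows Foster et al. (2020) and hides a single changed label among the points of a star set. This argument accounts for the term $v=W$ in (1). In general that term is polynomially smaller than the supremum, and many labels have to be hidden at once. The upper bounds of Sekhari et al. are for a known function class, and have the form of an eluder dimension times a regression regret for the number of queries. Awasthi et al. (2021) adapt to an unknown norm for i.i.d. instances under a low noise condition. Trade-offs between errors and queries have also been studied for noiseless classification (Hanneke & Yang, 2021) and for linear regression (Chen et al., 2021). For kernel bandits, Ma & Scarlett (2026) prove a lower bound that holds for general kernels. We know of no earlier kernel-by-kernel characterization of the regret of selective sampling under a label budget.

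## 2. Preliminaries

Fix a continuous kernel on a compact metric space, with RKHS $\mathcal H$. We identify instances with their feature vectors, which form a compact set $\mathcal X\subset\mathcal H$. We write $u^\top x$ for the inner product and scale the kernel so that $\max_{x\in\mathcal X}\|x\|=1$.

A *problem* consists of a sequence $x_1,x_2,\ldots\in\mathcal X$, fixed in advance, and a vector $u\in\mathcal H$ such that $\Delta_t=u^\top x_t\in[-1,1]$ for all $t$. The labels $y_t\in\{-1,+1\}$ are independent with means $\Delta_t$. At step $t$ the sampler, which may be randomized, sees $x_t$, predicts $\hat y_t\in\{-1,+1\}$, and may then query $y_t$. We denote by $N_T$ the number of queries in the first $T$ steps. The regret is
$$R_T=\sum_{t=1}^T\Big(\mathbb P(\hat y_t\ne y_t)-\frac{1-|\Delta_t|}2\Big)=\mathbb E\sum_{t=1}^T|\Delta_t|\,\mathbf 1\{\hat y_t\Delta_t<0\}.$$
Let $T_\varepsilon$ be the number of steps $t\le T$ with $|\Delta_t|<\varepsilon$. A problem has *margin* $\varepsilon$ if there are no such steps at all.

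Throughout, $\kappa\in(0,1]$ is fixed. For $v\ge1$, $s(v)$ is the largest $n$ such that some $n$ elements of $\mathcal X$ have a Gram matrix $G\succeq I/v$. This number is nondecreasing in $v$ and at least $1$. It is finite because such elements are at mutual distance at least $\sqrt{2/v}$. Hence $F$ is finite, nondecreasing and at least $1$.

We use the restricted invertibility theorem of Bourgain & Tzafriri (1987) in the following form.

**Lemma 1.** *(Spielman & Srivastava, 2012) Every $q\times q$ matrix $H$ with $0\preceq H\preceq I$ has a principal submatrix of order at least $\lfloor \operatorname{tr}H/4\rfloor$ whose eigenvalues are all at least $\operatorname{tr}H/(4q)$.*

This is their Theorem 2, applied to the operator $H^{1/2}$ and the standard basis with parameter $1/2$. We also need three standard facts about RLS.

**Lemma 2.** *Fix $\mu>0$, an instance $x$, and a set of stored steps chosen independently of the labels. With sums ranging over the stored steps, let*
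$$A=\mu I+\sum_i x_ix_i^\top,\qquad \hat\Delta=x^\top A^{-1}\sum_i y_ix_i,\qquad r=x^\top A^{-1}x,\qquad b=\mu\,u^\top A^{-1}x .$$

1. *For all $\theta>0$, $\ \mathbb P(|\hat\Delta-u^\top x+b|>\theta)\le2e^{-\theta^2/(2r)}$.*
2. *$b^2\le\mu\|u\|^2r$.*
3. *Storing $x$ decreases $\mu^2u^\top A^{-1}u$ by $b^2/(1+r)$. This potential is nonnegative, and equals $\mu\|u\|^2$ when nothing is stored.*

*Proof.* We have $\hat\Delta-u^\top x+b=\sum_ia_i(y_i-\Delta_i)$ with $a_i=x^\top A^{-1}x_i$ and $\sum_ia_i^2\le r$. Hoeffding's inequality gives the first claim. The second follows from the Cauchy–Schwarz inequality and $A\succeq\mu I$. The third is the Sherman–Morrison formula. □

Analyses of RLS samplers bound the number of high-variance instances by a log-determinant. Huang et al. (2021) related this count to the eluder dimension. The next lemma bounds it in terms of $s$, and this is what makes our upper and lower bounds meet.

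**Lemma 3.** *Let $v\ge1$, $0<\sigma\le1$ and $\mu=1/(v\sigma^2)$. Suppose that $z_1,\dots,z_q\in\mathcal X$ satisfy*
$$z_i^\top\Big(\mu I+\sum_{l<i}z_lz_l^\top\Big)^{-1}z_i>\sigma^2\qquad\text{for all } i.$$
*Then $q\le16\Lambda\,s(8\Lambda v)/\sigma^2$ for every $\Lambda\ge1+\ln(1+qv)$.*

*Proof.* Let $G$ be the Gram matrix of the $z_i$ and let $H=G(G+\mu I)^{-1}$. The matrix determinant lemma gives
$$\ln|I+G/\mu|\ge q\ln(1+\sigma^2)\ge q\sigma^2/2.$$
We compare this with $\operatorname{tr}H$, as in (Calandriello et al., 2017). Each eigenvalue $a$ of $G/\mu$ is at most $qv$, so
$$\ln(1+a)\le\frac a{1+a}\big(1+\ln(1+a)\big)\le\frac{\Lambda a}{1+a}.$$
Therefore $\operatorname{tr}H\ge q\sigma^2/(2\Lambda)$.

Since $G\succeq\mu H$, Lemma 1 yields at least $\lfloor\operatorname{tr}H/4\rfloor$ instances whose Gram matrix has all eigenvalues at least $\mu\operatorname{tr}H/(4q)\ge1/(8\Lambda v)$. Thus $\operatorname{tr}H\le4s(8\Lambda v)+4\le8s(8\Lambda v)$. Combining the two bounds on $\operatorname{tr}H$ proves the lemma. □

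## 3. A lower bound for every universal kernel

In this section we assume that some $u_0\in\mathcal H$ satisfies
$$1\le u_0^\top x\le2\qquad\text{for all }x\in\mathcal X. \tag{2}$$
Every universal kernel (Steinwart, 2001) has this property, because its RKHS approximates the constant $3/2$ uniformly. Note that $\|u_0\|\ge1$.

We start from the target $\varepsilon u_0$, whose Bayes labels are all positive. On a well-conditioned set, we can reverse the labels of any $k$ instances and leave the others unchanged, at a cost in norm proportional to $\sqrt k$. We hide at most one reversal in each of $k$ groups and average in the manner of Assouad's lemma.

**Lemma 4.** *Let $0<\varepsilon\le1/6$ and $v\ge1$. Let $k,m,L$ be positive integers with $km\le s(v)$, and put $T=kmL$. Suppose that a sampler satisfies $\mathbb E N_T\le km/(36\varepsilon^2)$ on all problems. Then $R_T\ge\varepsilon kL/4$ on some problem with margin $\varepsilon$ and*
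$$\|u\|\le\varepsilon\|u_0\|+4\varepsilon\sqrt{kv}.$$
*If $k=1$, the query bound is needed only for problems with $u=\varepsilon u_0$.*

*Proof.* Take $z_1,\dots,z_{km}\in\mathcal X$ with Gram matrix $G\succeq I/v$. The instance sequence cycles through them, so each appears $L$ times in the first $T$ steps. Split them into $k$ groups of size $m$. Independently in each group, mark nothing with probability $1/2$, and otherwise mark one uniformly chosen instance.

Let $c_i=-2\varepsilon u_0^\top z_i$ if $z_i$ is marked and $c_i=0$ otherwise. Let $w$ be the minimum-norm solution of the equations $w^\top z_i=c_i$. Then
$$\|w\|^2=c^\top G^{-1}c\le16\varepsilon^2kv.$$
Hence $u=\varepsilon u_0+w$ satisfies the norm bound. Also $\varepsilon\le|u^\top z_i|\le2\varepsilon$, and $u^\top z_i$ is negative exactly when $z_i$ is marked.

Fix a group and condition on the marks outside it. Let $\mathbb P_0$ be the law of the run when the group has no mark, and $\mathbb P_i$ the law when its instance $z_i$ is marked. Let $n_i$ be the number of queries at $z_i$, and $f_i$ the fraction of its $L$ appearances on which the prediction is $-1$. The regret on the group is at least $\varepsilon L\sum_i\mathbb E_0f_i$ under $\mathbb P_0$, and at least $\varepsilon L(1-\mathbb E_if_i)$ under $\mathbb P_i$. Its average is therefore at least
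$$\frac{\varepsilon L}{2m}\sum_i\big(\mathbb E_0f_i+1-\mathbb E_if_i\big)\ \ge\ \frac{\varepsilon L}{2m}\sum_i\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_i)\big), \tag{3}$$
where the sums range over the group.

The laws $\mathbb P_0$ and $\mathbb P_i$ differ only through the labels of $z_i$. These have means $\pm\Delta$ with $0<\Delta\le2\varepsilon\le1/3$, so the relative entropy of one label is
$$\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{2\Delta^2}{1-\Delta^2}\le9\varepsilon^2 .$$
The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_i)^2\le\frac92\varepsilon^2\,\mathbb E_0n_i$.

Now average over all $km$ instances and over the marks outside the group of each. A group is unmarked with probability $1/2$. So the average of $\mathbb E_0n_i$ is at most $2\,\mathbb EN_T/(km)\le1/(18\varepsilon^2)$, where this last expectation includes the random marks. When $k=1$ the average is simply $\mathbb E_0N_T/m$, which involves only the target $\varepsilon u_0$.

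By Jensen's inequality, the average total variation distance is at most $1/2$. Summing (3) over the groups gives average regret at least $\varepsilon kL/4$, and some choice of marks attains at least this value. □

**Theorem 1.** *Assume (2). Let $0<\varepsilon\le1/6$, $U\ge8\varepsilon\|u_0\|$, $W=U^2/\varepsilon^2$ and $T\ge(s(W)/\varepsilon^2)^{1/\kappa}$. There is a constant $c_\kappa>0$, depending only on $\kappa$, with the following properties.*

1. *If a sampler satisfies $\mathbb EN_t\le t^\kappa$ for all $t$ on all problems, then on some problem with margin $\varepsilon$ and $\|u\|\le U$,*
$$R_T\ge c_\kappa\,\varepsilon^{1-2/\kappa}\,F(W/64).$$
2. *If it satisfies this query bound at least on the problems with $u=\varepsilon u_0$, then on some problem with margin $\varepsilon$ and $\|u\|\le U$,*
$$R_T\ge c_\kappa\,\varepsilon^{1-2/\kappa}\,s(W/64)^{1/\kappa-1}.$$

*Proof.* Fix $1\le v\le W/64$ and set
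$$k=\min\Big\{s(v),\Big\lfloor\frac W{64v}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{s(v)}k\Big\rfloor,\qquad L=\Big\lfloor\frac{(km)^{1/\kappa-1}}{(36\varepsilon^2)^{1/\kappa}}\Big\rfloor .$$
Each floor has an argument of at least $1$, so it loses at most a factor of $2$. In particular, $km\ge s(v)/2$. We have $(kmL)^\kappa\le km/(36\varepsilon^2)$, so Lemma 4 applies at time $kmL\le T$. The resulting target has norm at most $U/8+U/2$. Since regret is nondecreasing in time,
$$R_T\ge\frac{\varepsilon kL}4\ge2c_\kappa\,\varepsilon^{1-2/\kappa}\,s(v)^{1/\kappa-1}\min\Big\{s(v),\frac W{64v}\Big\}$$
for a suitable $c_\kappa$. For the first claim, choose $v$ within a factor of $2$ of the supremum defining $F(W/64)$. For the second, choose $v=W/64$, which gives $k=1$. □

The instance sequence in the proof does not depend on the sampler, so the theorem applies even if the sampler knows this sequence, $\varepsilon$ and $U$. The first claim covers query bounds that ignore the target, as that of BBQ does. The second also covers query bounds that grow arbitrarily fast with the norm.

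## 4. A matching algorithm

Theorem 1 suggests that a sampler should resolve the instances at the finest scale $v$ that its budget allows. RLS with a fixed regularizer does not do this. We use instead a cascade of *units* (Algorithm 1). Each unit samples its input uniformly and lowers its regularizer as far as it can while still answering half of that input with small variance. It forwards the remaining steps to a unit with half the capacity.

The halving is modelled on uniform sampling schemes for matrix approximation (Cohen et al., 2015). The variance test is that of BBQ, and the use of several accuracy scales goes back to Auer (2002).

Time is divided into epochs $\{\tau,\dots,2\tau-1\}$ with $\tau=1,2,4,\dots$, and everything is restarted at each epoch. Let $\ell=\log_2(4\tau)$. An epoch has one unit for each accuracy $\gamma\in\{1,\frac12,\dots,\frac1\tau\}$ and each capacity $M\in\{\tau,\frac\tau2,\dots,1\}$. The unit $(\gamma,M)$ uses
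$$p=\min\Big\{1,\frac{\tau^\kappa}{\ell^3M}\Big\},\qquad\sigma^2=\frac{\gamma^2}{24\ell},\qquad\mu_j=\frac{2^{-j}}{\sigma^2}\quad(j=0,\dots,M).$$
For a step $t$ received by the unit, let $\hat\Delta_{t,j}$, $r_{t,j}$ and $b_{t,j}$ be the quantities of Lemma 2 for the instance $x_t$, the regularizer $\mu_j$, and the examples stored by this unit before step $t$. The step is *$j$-uncertain* if $r_{t,j}>\sigma^2$. No step is $0$-uncertain, because $r_{t,0}\le1/\mu_0=\sigma^2$.

> **Algorithm 1** The unit $(\gamma,M)$
>
> **for** each received step $t$ **do**
>
> 1. For each $j$, let $C_{t,j}$ be the number of $j$-uncertain steps received so far, including $t$.
> 2. Let $j_t$ be the largest $j\le M$ with $C_{t,j}\le M/(2(j+1)^2)$.
> 3. **If** $t$ is $j_t$-uncertain, forward it to the unit $(\gamma,M/2)$. **Else** answer $\hat\Delta^\gamma_t=\hat\Delta_{t,j_t}$.
> 4. After the prediction, and in either case, request $y_t$ independently with probability $p$. If it is requested, store $(x_t,y_t)$.

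> **Algorithm 2** The cascade selective sampler
>
> **Parameter:** $0<\kappa\le1$
>
> **for** each epoch $\tau$ and each step $t$ in it **do**
>
> 1. For each $\gamma$, give step $t$ to the unit $(\gamma,\tau)$ and obtain $\hat\Delta_t^\gamma$.
> 2. Predict $\operatorname{sgn}\hat\Delta^\gamma_t$ for the largest $\gamma$ with $|\hat\Delta^\gamma_t|>\gamma$. Predict $+1$ if there is no such $\gamma$.
> 3. Query $y_t$ if some unit requests it, unless this would bring the queries of the epoch above $(1-2^{-\kappa})\tau^\kappa$. In that case *abort*: predict $+1$ and make no queries for the rest of the epoch.

A unit forwards at most $\sum_{j\ge1}M/(2(j+1)^2)<M/2$ steps. By induction, a unit of capacity $M$ receives at most $M$ steps. The unit of capacity $1$ forwards nothing, so every $\hat\Delta_t^\gamma$ is defined. In dual variables the algorithm needs polynomially many arithmetic operations and kernel evaluations.

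Which steps a unit receives, answers and stores is determined by the instances and the coin tosses. It does not depend on the labels.

In the next two lemmas we consider one epoch, stopped at time $T$ if necessary, and run without the abort rule. Call a received step *$j$-biased* if it is not $j$-uncertain and $|b_{t,j}|>\gamma/2$.

**Lemma 5.** *With probability at least $1-1/\tau$, the following hold for all units of the epoch.*

1. *Every answered step with $|\hat\Delta^\gamma_t-\Delta_t|>\gamma$ is $j_t$-biased.*
2. *For every $j$, let $E$ be either the set of $j$-uncertain steps or the set of $j$-biased steps of the unit. If the unit stores $q$ steps of $E$, then $p|E|\le2q+8\ell$.*

*Proof.* We use $e^{-\ell}\le1/(4\tau)$ and $\ell\le4\tau$.

Condition on all coin tosses. At an answered step $r_{t,j_t}\le\sigma^2$. By Lemma 2(1), $|\hat\Delta^\gamma_t-\Delta_t+b_{t,j_t}|>\gamma/2$ has probability at most $2e^{-3\ell}$. There are at most $\tau\ell$ answers, so the first claim fails with probability at most $1/(8\tau)$.

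Whether step $t$ belongs to $E$ is determined before the coins of step $t$ are tossed. If $Z$ is Bernoulli with mean $p$, then $\mathbb Ee^{p/2-Z}\le1$. Hence $\mathbb Ee^{p|E|/2-q}\le1$, and $p|E|>2q+8\ell$ has probability at most $e^{-4\ell}$. There are at most $2(\tau+1)\ell^2\le(4\tau)^3$ sets $E$, so the second claim fails with probability at most $1/(4\tau)$. □

For the rest of the section fix $0<\varepsilon\le1$ and $U\ge\max\{\|u\|,\varepsilon\}$, and put
$$W=U^2/\varepsilon^2,\qquad\Lambda=1+\ln(1+128\,TW).$$
Note that $\ell\le2\Lambda$ in every epoch that starts by time $T$. The notation $\mathcal O(\cdot)$ hides constants that depend only on $\kappa$.

**Lemma 6.** *On the event of Lemma 5, for each $\gamma\ge\varepsilon/4$ the number of steps of the epoch with $|\hat\Delta^\gamma_t-\Delta_t|>\gamma$ is*
$$\mathcal O\big(\Lambda^{7/\kappa+2}\,\gamma^{-2/\kappa}\,F(1024\Lambda W)\big).$$

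*Proof.* Fix a unit $(\gamma,M)$ and an index $j$. Let $B$ be the number of $j$-biased steps that the unit answers with $j_t=j$, and suppose that $B>0$. Put $v=2^j$ and $S=s(16\Lambda v)$.

By Lemma 2(2), a $j$-biased step satisfies $\gamma^2/4<\mu_jU^2\sigma^2=U^2/v$. Hence
$$v<4U^2/\gamma^2\le64W,\qquad j+2\le2\Lambda. \tag{4}$$

We first show that a unit which uses the index $j$ has a small capacity. Suppose $j<M$. Since the index $j+1$ was rejected, the unit has received more than $M/(2(j+2)^2)$ steps that are $(j+1)$-uncertain. The stored ones among them satisfy the hypothesis of Lemma 3 with $2v$ in place of $v$, because deleting other stored instances can only increase $r_{t,j+1}$. There are at most $T$ of them and $2v\le128W$, so our $\Lambda$ is admissible in that lemma. Their number is therefore at most $16\Lambda S/\sigma^2$. Lemma 5(2) gives
$$pM\le2(j+2)^2\Big(\frac{32\Lambda S}{\sigma^2}+8\ell\Big)=\mathcal O\Big(\frac{\Lambda^4S}{\gamma^2}\Big).$$
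If $j=M$, the final estimate also holds, since $pM\le j\le2\Lambda$.

On the other hand, $pM=\min\{M,\tau^\kappa/\ell^3\}\ge M^\kappa/\ell^3$. Consequently
$$M=\mathcal O\Big(\big(\Lambda^7S/\gamma^2\big)^{1/\kappa}\Big),\qquad\frac1p\le\ell^3M^{1-\kappa}=\mathcal O\Big(\Lambda^3\big(\Lambda^7S/\gamma^2\big)^{1/\kappa-1}\Big). \tag{5}$$

Next we count biased steps. By Lemma 2(3), each stored $j$-biased step decreases the potential for $\mu_j$ by at least $\gamma^2/8$, and no step increases it. So the unit stores at most $8\mu_jU^2/\gamma^2\le128W/(v\sigma^2)$ such steps. Lemma 5(2) and (4) give
$$B=\mathcal O\Big(\frac{\Lambda W}{v\gamma^2p}\Big).$$
Also $B\le M$. Substituting (5) into these two bounds,
$$B=\mathcal O\Big(\Lambda^{7/\kappa}\,\gamma^{-2/\kappa}\,S^{1/\kappa-1}\min\Big\{S,\frac{64W}v\Big\}\Big).$$

By (4), $1\le16\Lambda v\le1024\Lambda W$. The quantity $S^{1/\kappa-1}\min\{S,64W/v\}$ is exactly the term of index $16\Lambda v$ in the supremum defining $F(1024\Lambda W)$. By Lemma 5(1), it remains to sum $B$ over at most $\ell$ capacities and at most $2\Lambda$ indices $j$. □

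We can now bound the regret of the cascade.

**Theorem 2.** *Algorithm 2 always satisfies $N_T\le T^\kappa$ for all $T$. On every problem, and for all $T$, $0<\varepsilon\le1$ and $U\ge\max\{\|u\|,\varepsilon\}$,*
$$R_T\le\varepsilon T_\varepsilon+C_\kappa\,\Lambda^{10/\kappa}\,\varepsilon^{1-2/\kappa}\,F(1024\Lambda W),$$
*where $W=U^2/\varepsilon^2$, $\Lambda=1+\ln(1+128TW)$, and $C_\kappa$ depends only on $\kappa$.*

*Proof.* The query limits of the epochs $\tau\le T$ form a geometric series with sum at most $T^\kappa$.

Each unit tosses at most $M$ coins, which we may draw in advance. The number of requests in an epoch is then bounded by a sum of independent Bernoulli variables with mean at most $\tau^\kappa/\ell$. By the exponential Markov inequality, the epoch aborts with probability at most
$$\exp\Big(\frac{2\tau^\kappa}\ell-(1-2^{-\kappa})\tau^\kappa\Big).$$
An abort costs at most $\tau$. Since $\ell\to\infty$ with $\tau$, all aborts together contribute $\mathcal O(1)$ to $R_T$. Failure of the event of Lemma 5 contributes at most $1$ per epoch. Steps with $|\Delta_t|\le2/\tau$ contribute at most $2$ per epoch, and steps with $|\Delta_t|<\varepsilon$ contribute at most $\varepsilon T_\varepsilon$ in total.

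Consider any remaining step with $\hat y_t\Delta_t<0$. Let $\gamma_0$ be the largest power of two strictly below $|\Delta_t|/2$. It is one of the accuracies of the epoch, and $\gamma_0\ge|\Delta_t|/4\ge\varepsilon/4$.

We claim that $|\hat\Delta^\gamma_t-\Delta_t|>\gamma$ for some $\gamma\ge\gamma_0$. If this fails for $\gamma_0$ itself, then $|\hat\Delta_t^{\gamma_0}|>\gamma_0$, so the prediction uses some $\gamma\ge\gamma_0$. The corresponding estimate has the wrong sign and absolute value above $\gamma$, which proves the claim. Charge the step to this $\gamma$. Its regret is at most $4\gamma$.

By Lemma 6, the total charge in an epoch is
$$\mathcal O\Big(\Lambda^{7/\kappa+2}F(1024\Lambda W)\sum_{\gamma\ge\varepsilon/4}\gamma^{1-2/\kappa}\Big).$$
The sum is geometric, and it is $\mathcal O(\varepsilon^{1-2/\kappa})$ because $2/\kappa-1\ge1$. There are $\mathcal O(\Lambda)$ epochs and $7/\kappa+3\le10/\kappa$. The additive terms above are absorbed, since $\varepsilon^{1-2/\kappa}F\ge1$. □

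On problems with margin $\varepsilon$ the term $\varepsilon T_\varepsilon$ vanishes. Theorems 1 and 2 then differ by a polylogarithmic factor in front of $F$ and by one logarithmic factor in its argument. The constants $c_\kappa$ and $C_\kappa$ do not depend on the kernel.

If $s$ grows only polylogarithmically, these factors are comparable to $F$ itself. Theorem 2 then shows that the polynomial norm term of BBQ can be made polylogarithmic, but we do not determine the power of the logarithm. If $s$ grows as a power, the exponents are determined exactly, as we show next.

## 5. Exact exponents for Matérn kernels

The Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$ is
$$K(z,z')=\int_{\mathbb R^d} e^{\mathrm i\,\omega^\top(z-z')}g(\omega)\,d\omega,\qquad g(\omega)\propto(1+\|\omega\|^2)^{-\nu-d/2},$$
normalized so that $K(z,z)=1$. Its RKHS is a Sobolev space that contains the constants, so (2) holds. In this section constants may depend on $\nu$, $d$ and $\kappa$. The following estimate uses standard arguments from scattered data interpolation (Wendland, 2005). We include a proof for completeness.

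**Lemma 7.** *For the Matérn kernel, $s(v)=\Theta(v^{d/(2\nu)})$.*

*Proof.* For points $z_i$ with Gram matrix $G$ and real coefficients $a_i$, we have $a^\top Ga=\int|P(\omega)|^2g(\omega)\,d\omega$, where $P(\omega)=\sum_ia_ie^{\mathrm i\,\omega^\top z_i}$.

For the lower bound, take a grid of spacing $h\le1$ and a nonzero smooth function $\psi$ supported in the open ball of radius $1/2$. Since $\hat\psi$ decays rapidly and $1+h^2\|\omega\|^2\ge h^2(1+\|\omega\|^2)$, we have $g(\omega)\ge c\,h^{2\nu+d}|\hat\psi(h\omega)|^2$. The functions $\psi((\cdot-z_i)/h)$ have disjoint supports. Plancherel's theorem therefore gives $a^\top Ga\ge c'h^{2\nu}\|a\|^2$. The grid has at least $h^{-d}$ points.

For the upper bound, let $k=\lfloor\nu\rfloor+1$ and let $D$ be the dimension of the space of polynomials of degree below $k$. Among any $n$ points, with $n$ large enough, some $D+1$ lie in a cube of side $h=\mathcal O(n^{-1/d})$. Choose a unit vector $a$, supported on these points, that annihilates all those polynomials. Taylor expansion about a point of the cube gives $|P(\omega)|\le C\min\{1,(h\|\omega\|)^k\}$. Since $k>\nu$,
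$$a^\top Ga\le C'\int\min\{1,(h\|\omega\|)^{2k}\}\,\|\omega\|^{-2\nu-d}\,d\omega=\mathcal O(h^{2\nu}).$$
So $G\succeq I/v$ forces $n=\mathcal O(v^{d/(2\nu)})$. □

**Theorem 3.** *For the Matérn kernel, let $\beta=d/(2\nu+d)$, and let $\varepsilon$, $U$ and $T$ be as in Theorem 1. Among samplers with $\mathbb EN_t\le t^\kappa$ for all $t$ on all problems, the minimax regret over problems with margin $\varepsilon$ and $\|u\|\le U$ is*
$$\varepsilon^{1-2/\kappa}\Big(\frac{U^2}{\varepsilon^2}\Big)^{\chi},\qquad\chi=\begin{cases}\dfrac{\beta(1-\kappa)}{\kappa(1-\beta)}&\text{if }\kappa\le\beta,\\[3mm]\dfrac\beta\kappa&\text{if }\kappa\ge\beta,\end{cases}$$
*up to factors polylogarithmic in $T$ and $U/\varepsilon$. For $\kappa\le\beta$, the same holds if the budget is imposed only on problems with $u=\varepsilon u_0$.*

*Proof.* By Lemma 7, $s(v)$ is of order $v^{\beta/(1-\beta)}$. Substitute this power in (1). The resulting expression increases up to $v=W^{1-\beta}$, where it equals $W^{\beta/\kappa}$. Beyond that point it is a monomial in $v$, and at $v=W$ it equals $W^{\beta(1-\kappa)/(\kappa(1-\beta))}$. Hence $F(W)=\Theta(W^\chi)$, and Theorems 1(1) and 2 apply. For $\kappa\le\beta$ the maximum is attained at $v=W$, so Theorem 1(2) suffices. □

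The two regimes correspond to different hard problems. For $\kappa<\beta$, one reversed label is hidden among many instances. For $\kappa>\beta$, a constant fraction of the labels is reversed, and the single-reversal bound of Theorem 1(2) is too small by a power of $W$. At fixed margin, regret quadratic in the norm, up to logarithmic factors, is attainable exactly when $\kappa\ge\beta$.

We can now compare with BBQ. For Matérn kernels the log-determinant of $N$ instances is at most $N^\beta$ up to logarithmic factors (Vakili et al., 2021; see also Janz et al., 2026). With parameter $\kappa'$, the query bound of BBQ thus becomes $T^{\kappa'/(1-\beta)}$. Certifying a budget of $T^\kappa$ in this way calls for $\kappa'=\kappa(1-\beta)$, and the regret term is then $W^{1/(\kappa(1-\beta))}$. This exponent exceeds $\chi$ by the factor $1/(\beta\max\{1-\beta,1-\kappa\})$. The example in Section 1 is the case $\beta=\kappa=1/2$.

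## 6. A tight bound for the DGS-Mod algorithm

The query bound of DGS-Mod is expressed through $D_t=\ln|A_{t+1}|$, where $A_{t+1}=I+\sum x_ix_i^\top$ and the sum ranges over the steps queried up to time $t$. Consider instances in a Euclidean unit ball, $\|u\|\le1$, and margin $1/4$. Theorem 2 of Orabona & Cesa-Bianchi (2011) implies that, with probability at least $1-\delta$,
$$N_t\le C\,(1+D_t)(1+\alpha\ln t)(1+D_t+\ln t)\qquad\text{for all }t. \tag{6}$$
Here $\alpha>0$ is the parameter of the algorithm and $C$ depends only on $\delta$. The bound is uniform in $t$ because their proof uses only the event of their Lemma 5.

The exponential term in their regret bound is of order $\exp\big((\|u\|^2/24+1)/\alpha\big)$. It bounds the number $Q_T$ of unqueried steps $t\le T$ with $\hat y_t\Delta_t<0$. We determine the best possible order of $\ln Q_T$.

**Theorem 4.** *Fix $0<\delta<1/4$, $\alpha>0$ and $C\ge1$.*

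1. *Suppose that, in every dimension, a sampler satisfies (6) with probability at least $1-\delta$ on every problem with $\|x_t\|\le1$, $\|u\|\le1$ and margin $1/4$. Then for all sufficiently large $U$ there is a problem in dimension $\mathcal O(U^2\ln U)$, with $\|x_t\|\le1$, $\|u\|\le U$ and margin $1/4$, on which*
$$Q_T\ge\exp\Big(\frac U{10\sqrt{C\alpha}}\Big)$$
*with probability at least $1/4$, for some $T\le\exp\big(U/(5\sqrt{C\alpha})\big)$.*
2. *On every problem, with probability at least $1-\delta$, DGS-Mod satisfies*
$$Q_T\le\exp\Big(\max\Big\{\frac1\alpha,\frac{\|u\|}{6\sqrt\alpha}\Big\}\Big)\qquad\text{for all }T.$$

*Proof.* For the first claim, put
$$\lambda=\frac U{5\sqrt{C\alpha}},\qquad n=\lceil U^2\ln U\rceil,\qquad L=\Big\lfloor\frac{e^\lambda}{4n}\Big\rfloor,\qquad T=4nL.$$
Let $e_0,\dots,e_{4n}$ be orthonormal, and let the sequence cycle through
$$z_i=\tfrac12e_0+\tfrac1Ue_i,\qquad i=1,\dots,4n.$$
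The target $u^{(0)}=e_0/2$ has mean label $1/4$ at every $z_i$. The target $u^{(i)}=e_0/2-Ue_i/2$ has mean label $-1/4$ at $z_i$ and $1/4$ at the other instances. For $U\ge2$ we have $\|z_i\|\le1$ and $\|u^{(i)}\|\le U$.

Whatever the sampler queries, Hadamard's inequality gives $D_t\le\ln(1+N_t)+N_t/U^2$. Suppose that $N_t=n$ at some $t\le T$. For large $U$ we then have $1+D_t\le4\ln U$, and the right-hand side of (6) is at most
$$C\cdot4\ln U\cdot2\alpha\lambda\cdot2\lambda=\tfrac{16}{25}U^2\ln U<n .$$
This violates (6). Since $N_t$ grows by unit steps, (6) forces $N_T<n$.

Under $u^{(0)}$, then, with probability at least $3/4$ at least three quarters of the $z_i$ are not queried by time $T$. So some fixed $z_i$ is not queried with probability at least $1/2$. Runs in which $z_i$ is not queried have the same probabilities under $u^{(0)}$ and $u^{(i)}$. In each such run, at least half of the $L$ predictions at $z_i$ disagree with the Bayes label for one of these two targets. Hence, for one of them, $Q_T\ge L/2$ with probability at least $1/4$. For large $U$, $L/2\ge e^{\lambda/2}$.

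For the second claim, let $\hat\Delta_t$ be the estimate of DGS-Mod and let $\rho_t=x_t^\top A_t^{-1}x_t$. The algorithm predicts $\operatorname{sgn}\hat\Delta_t$. It skips the query only if $\hat\Delta_t^2>2\alpha\rho_th_t\ln t$, where $h_t$ is a quantity that it maintains and that satisfies $h_t\ge36\ln(t/\delta)$. Lemma 5 of Orabona & Cesa-Bianchi (2011), which they take from Dekel et al. (2010), states that with probability at least $1-\delta$,
$$(\Delta_t-\hat\Delta_t)^2\le\rho_t(\|u\|^2+h_t)\qquad\text{for all }t.$$
A step counted by $Q_T$ has $(\Delta_t-\hat\Delta_t)^2\ge\hat\Delta_t^2$. On this event it therefore satisfies $\|u\|^2>h_t(2\alpha\ln t-1)$. If $\alpha\ln t\ge1$, this implies $\|u\|^2>36\alpha\ln^2t$. So every such step has $\ln t<\max\{1/\alpha,\|u\|/(6\sqrt\alpha)\}$. □

Each step counted by $Q_T$ in the first claim adds $1/4$ to the regret. The other terms in the regret bound of DGS-Mod involve only $\|u\|^2$, $D_T$ and $\ln T$, and in the example all three are polynomial in $U$. They cannot absorb the lower bound, so any sampler satisfying (6) needs an exponential term.

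The same instances also constrain samplers that keep the original query bound of BBQ. Suppose $\kappa<1$ and $N_t\le t^\kappa D_t$ for all $t$. For large $U$, the equality $N_t=n$ is impossible while $t^\kappa\le U^2/5$. Taking $L=\lfloor(U^2/5)^{1/\kappa}/(4n)\rfloor$ in the proof gives regret $\Omega(U^{2/\kappa-2}/\ln U)$. In a dimension-free guarantee with that query bound, the exponent $2/\kappa$ of the norm can therefore be lowered by at most $2$.

## 7. Conclusions

Under a budget of $T^\kappa$ labels, the worst-case regret of selective sampling with a universal kernel is governed, up to logarithmic factors, by the sizes of its well-conditioned Gram matrices. A cascade of RLS estimators attains this regret without knowing the norm or the margin. For Matérn kernels it improves polynomially on the bound for BBQ. The query bound of DGS-Mod, in contrast, forces regret exponential in the norm.

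Our analysis of the cascade does not cover instances chosen as a function of past labels. We also leave open the optimal regret under norm-dependent query bounds when the supremum in (1) is much larger than its term at $v=W$, as happens for Matérn kernels with $\kappa>\beta$.
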